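# On Representing the Robust Pareto Front by One Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uncertain multiobjective problems that are convex in the decision and concave in the data, Kuroiwa and Lee showed that each weakly robust efficient solution is certified by a scenario of its own. We ask how well one scenario can serve all these solutions at once. We keep the robust feasible set fixed and assume that it is compact, that the objectives are nonnegative in every scenario, and that on the robust Pareto front each objective stays within a factor $R$ of its positive minimum. For two objectives, there is a scenario whose front is within the factor $1+\frac12\ln R$ of the robust front. No smaller factor works in all dimensions, even for linear problems. For $l$ objectives, the best factor lies between $\bigl(1+\frac{\ln R}{70(l-1)}\bigr)^{l-1}$ and $\bigl(1+\frac{7\ln R}{l-1}\bigr)^{l-1}$. With $k$ scenarios and fixed $l$, it has order $1+(\ln R)^{l-1}/k$.

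*2020 Mathematics Subject Classification.* 90C29, 90C17, 90C47.

*Key words.* Robust multiobjective optimization, robust efficient solutions, worst-case scenario, scalarization, scenario reduction.

## 1. Introduction and preliminaries

Inequalities between vectors are componentwise. We write $\mathbb R^l_+$ for the nonnegative orthant, $\mathbf 1$ for a vector of ones, $\Delta_N$ for the set of probability vectors in $\mathbb R^N$, and $\mathrm{co}(A)$ for the convex hull of $A$.

Let $l\ge2$. We study the problem

$$\text{(UMP)}\qquad \text{minimize } \bigl(f_1(x,u_1),\dots,f_l(x,u_l)\bigr)\quad\text{subject to } g_j(x,v_j)\le0,\ j=1,\dots,m,$$

where $x\in\mathbb R^n$ and the data $u_i$, $v_j$ range over nonempty convex compact subsets $\mathcal U_i$, $\mathcal V_j$ of Euclidean spaces. A *scenario* is an element $u$ of $\mathcal U=\prod_i\mathcal U_i$, and $f(x,u)$ is the corresponding objective vector. Let $F$ be the set of points that satisfy the constraints for all $v_j\in\mathcal V_j$. The robust counterpart of Kuroiwa and Lee [9] is

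$$\text{(RMP)}\qquad \text{minimize } \psi(x)=\bigl(\psi_1(x),\dots,\psi_l(x)\bigr)\ \text{ over } x\in F,\qquad \psi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i).$$

Its efficient, weakly efficient and properly efficient solutions are the robust efficient, weakly robust efficient and properly robust efficient solutions of (UMP). We always make the following assumptions.

**(A1)** $F$ is nonempty, convex and compact. Each $f_i$ is continuous, convex in $x$ and concave in $u_i$.

**(A2)** $f_i\ge0$ on $F\times\mathcal U_i$, and $a_i:=\min_F\psi_i>0$, for $i=1,\dots,l$.

For convex-concave problems, Theorem 2.3 of [9] says that $\bar x\in F$ is weakly robust efficient if and only if there are a nonzero $\lambda\in\mathbb R^l_+$ and a scenario $\bar u$ with

$$\langle\lambda,f(x,\bar u)\rangle\ge\langle\lambda,\psi(\bar x)\rangle\quad\text{for all }x\in F.\tag{1}$$

Theorem 2.1 of [9] is the same statement for properly robust efficient solutions, with all $\lambda_i>0$. With one objective, one scenario therefore gives the robust optimal value; compare [2]. With several objectives, $\bar u$ changes as $\bar x$ moves along the front. Our question is the following.

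*Can $\bar u$ be chosen independently of $\bar x$ and $\lambda$? If not, by what factor must (1) be relaxed?*

Several earlier results are close to this question. Krüger, Schöbel, Fritzen and Wiecek [8] study the *minimal* distance between the robust Pareto set and the scenario Pareto sets, and give conditions under which it is zero. This concerns contact at one point, whereas we need closeness along the whole front. Chlumsky-Harttmann, Schmidt and Schöbel [3] generate scenarios iteratively and use the reduced problems to bound the robust front. For one linear objective, representative scenarios are studied in [1, 5, 6], with guarantees that depend on the number of scenarios, the dimension or the particular data. In robust binary hypothesis testing, Huber and Strassen [7] obtained one scenario that is exactly worst for all weights when the uncertainty sets are given by 2-alternating capacities. To our knowledge, the question has not been treated for general convex uncertainty sets.

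We now make it precise. Let $\mathcal P=\psi(F)+\mathbb R^l_+$ be the *upper image* of (RMP). For a finite nonempty set $S\subset\mathcal U$, put $\psi^S_i(x)=\max_{u\in S}f_i(x,u_i)$. For $\alpha\ge1$, we call $S$ *$\alpha$-representative* if

$$\alpha\,\psi^S(x)\in\mathcal P\quad\text{for all }x\in F.$$

Since $\psi^S\le\psi$, this means that

$$\mathcal P\subset\psi^S(F)+\mathbb R^l_+\subset\alpha^{-1}\mathcal P.$$

A scenario $u$ is $\alpha$-representative if $\{u\}$ is. By Lemma 2.2 below, this holds exactly when (1), with its left side multiplied by $\alpha$, holds with $\bar u=u$ for every $\lambda$ and every minimizer $\bar x$ of $\langle\lambda,\psi\rangle$ on $F$. Like (1), the definition compares values. It does not say that a solution that is optimal for $u$ is good in the worst case.

Let $\rho_k$ be the infimum of those $\alpha$ for which there is an $\alpha$-representative set of at most $k$ scenarios. The $i$th *range* of the problem is the ratio of the nadir value to the ideal value,

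$$\sup\{\psi_i(\bar x):\bar x\text{ is robust efficient}\}\,/\,a_i .$$

Let $\pi_k(R_1,\dots,R_l)$ be the supremum of $\rho_k$ over all problems, in all dimensions, that satisfy (A1) and (A2) and have ranges at most $R_1,\dots,R_l$. We write $\pi^l_k(R)$ when all $R_i=R$.

Our main result, Theorem 3.2, is the formula

$$\pi_1(R_1,R_2)=1+\frac{\ln R_1\,\ln R_2}{\ln R_1+\ln R_2}\qquad(R_1,R_2>1).$$

Theorem 3.3 determines $\pi_k(R_1,R_2)$ to within an additive $1$. Theorem 4.4 gives the bounds for $l$ objectives stated in the abstract. All lower bounds come from linear problems whose uncertainty sets are simplices. For $l\ge3$ we determine the order of growth, but not the exact value.

## 2. Certificates and a linear model

Dividing $f_i$ by $a_i$ changes neither the ranges nor the representative sets, so we assume from now on that all $a_i=1$. For $\lambda\in\mathbb R^l_+$ and $u\in\mathcal U$, let

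$$\phi(\lambda)=\min_{x\in F}\langle\lambda,\psi(x)\rangle,\qquad \phi_u(\lambda)=\min_{x\in F}\langle\lambda,f(x,u)\rangle .$$

Then $0\le\phi_u\le\phi$. Both functions are concave, nondecreasing and positively homogeneous in $\lambda$, and $u\mapsto\phi_u(\lambda)$ is continuous and concave. The set $\mathcal P$ is closed and convex, so separation gives

$$\mathcal P=\{y:\langle\lambda,y\rangle\ge\phi(\lambda)\text{ for all }\lambda\in\mathbb R^l_+\}.\tag{2}$$

We also use the *domination property*: for each $x\in F$ there is a robust efficient $x'$ with $\psi(x')\le\psi(x)$. To obtain $x'$, minimize $\sum_i\psi_i$ over the compact set $\{x'\in F:\psi(x')\le\psi(x)\}$.

A scenario $u$ with $\phi_u(\lambda)=\phi(\lambda)$ is called a *certificate* for $\lambda$. Part (i) of the next lemma is the minimax step in the proofs of [9, Theorems 2.1 and 2.3].

**Lemma 2.1.** (i) *Every $\lambda\in\mathbb R^l_+$ has a certificate.*

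(ii) *There is a scenario $u^0$ with $f(x,u^0)\ge\mathbf 1$ for all $x\in F$.*

(iii) *If all $\lambda_i>0$ and $u$ is a certificate for $\lambda$, then $\phi_u(\mu)\ge\phi(\lambda)\min_i(\mu_i/\lambda_i)$ for all $\mu\in\mathbb R^l_+$.*

*Proof.* A continuous convex-concave function on a product of nonempty convex compact sets has equal min-max and max-min values [12, Corollary 37.3.2]. Applied to $\langle\lambda,f(x,u)\rangle$ on $F\times\mathcal U$, this gives (i). For (ii), let $u^0_i$ be the $i$th component of a certificate for the $i$th unit vector. For (iii), use $\mu\ge\min_i(\mu_i/\lambda_i)\,\lambda$ and the monotonicity and homogeneity of $\phi_u$. ■

**Lemma 2.2.** (i) *A scenario $u$ is $\alpha$-representative if and only if $\alpha\phi_u\ge\phi$ on $\mathbb R^l_+$.*

(ii) *Suppose that for each finite $\Lambda\subset\mathbb R^l_+$ there is a set $S$ of at most $k$ scenarios with $\alpha\max_{u\in S}\phi_u\ge\phi$ on $\Lambda$. Then some set of at most $k$ scenarios satisfies this inequality on all of $\mathbb R^l_+$, and it is $\alpha$-representative.*

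(iii) *If $\bar u$ is the arithmetic mean of $S$, then $\psi^S(x)\le|S|\,f(x,\bar u)$ on $F$. In particular, $\rho_1\le k\rho_k$.*

*Proof.* Part (i) follows from (2). In (ii), the sets

$$\{(u^1,\dots,u^k)\in\mathcal U^k:\ \alpha\max_j\phi_{u^j}(\lambda)\ge\phi(\lambda)\},\qquad\lambda\in\mathbb R^l_+,$$

are compact and have the finite intersection property. Hence they have a common point. The resulting set $S$ is $\alpha$-representative by (2), because $\langle\lambda,\psi^S(x)\rangle\ge\max_{u\in S}\phi_u(\lambda)$.

Part (iii) is the usual midpoint argument [1]. Concavity and nonnegativity give $|S|f_i(x,\bar u_i)\ge\sum_{u\in S}f_i(x,u_i)\ge\psi^S_i(x)$. ■

Our lower bounds use the following problem. Let $\Lambda=\{\lambda^1,\dots,\lambda^N\}$ be a set of vectors in $\mathbb R^l$ with positive entries. Problem $(\mathrm M_\Lambda)$ has decisions $x=(x^1,\dots,x^N)\in F=(\Delta_l)^N$, data $p_i=(p_{i0},\dots,p_{iN})\in\mathcal U_i=\Delta_{N+1}$, and objectives

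$$f_i(x,p_i)=p_{i0}+\sum_{j=1}^N\frac{p_{ij}\,x^j_i}{\lambda^j_i},\qquad i=1,\dots,l.$$

**Proposition 2.3.** *Problem $(\mathrm M_\Lambda)$ satisfies* (A1) *and* (A2) *with all $a_i=1$. Its upper image is*

$$\mathcal P_\Lambda=\{y\ge\mathbf 1:\ \langle\lambda^j,y\rangle\ge1,\ j=1,\dots,N\},$$

*and its weighted-sum value in the scenario $p$ is*

$$\Phi_p(\mu)=\sum_{i=1}^l\mu_ip_{i0}+\sum_{j=1}^N\min_i\frac{\mu_ip_{ij}}{\lambda^j_i}.\tag{3}$$

*Among all problems that satisfy* (A1) *and* (A2) *and have upper image $\mathcal P_\Lambda$, it has the largest $\rho_1$.*

*Proof.* We have $\psi_i(x)=\max\{1,\max_jx^j_i/\lambda^j_i\}$. Since $l\ge2$, we can take $x^j_i=0$ for all $j$, so $a_i=1$. The other assumptions are clear. The inequality $\psi(x)\le y$ means that $y\ge\mathbf 1$ and $x^j_i\le\lambda^j_iy_i$ for all $i,j$. It is solvable in $F$ exactly when $y\in\mathcal P_\Lambda$. Minimizing over each $x^j$ separately gives (3).

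Now take any problem with upper image $\mathcal P_\Lambda$. Let $u^0$ be as in Lemma 2.1, and let $u^j$ be a certificate for $\lambda^j$, so that $\phi_{u^j}(\lambda^j)\ge1$. Given $p$, put $\bar u_i=\sum_{j=0}^Np_{ij}u^j_i$. By concavity and Lemma 2.1,

$$\langle\mu,f(x,\bar u)\rangle\ge\sum_{j=0}^N\sum_{i=1}^l\mu_ip_{ij}f_i(x,u^j_i)\ge\Phi_p(\mu).$$

The two problems have the same function $\phi$. By Lemma 2.2(i), $\bar u$ is $\alpha$-representative whenever $p$ is. ■

**Remark 2.4.** As in (1), we keep the robust feasible set $F$. No finite factor is possible in general if the constraint data must also be fixed. Take the certain objectives $f_i=x_i$ on $[0,2]^2$ and the constraint $1-\langle v,x\rangle\le0$ with $v\in\Delta_2$. Then $F=[1,2]^2$ and both ranges equal $1$. For each fixed $v$, one of the points $(2,0)$ and $(0,2)$ is feasible, and no multiple of either lies in $\mathcal P$.

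## 3. The exact factor for two objectives

In this section $l=2$, and the ranges are at most $R_1,R_2$, where $R_1,R_2>1$. Put $L_i=\ln R_i$ and

$$\tau=\frac{L_1L_2}{L_1+L_2},\qquad w_i=\frac{\tau}{L_i}\quad(i=1,2).$$

Note that $w_1+w_2=1$.

We first describe a polygon circumscribed about $\mathcal P$. Let $\varphi(t)=\phi(1,t)$. Given $N\ge1$ and $0=t_0<t_1<\dots<t_N$, define

$$\lambda^j=\frac{(1,t_j)}{\varphi(t_j)}\quad(0\le j\le N),\qquad\lambda^{N+1}=(0,1).$$

Then $\lambda^0=(1,0)$, and $\phi(\lambda^j)=1$ for every $j$. For $0\le j\le N$, let $y^j$ be the solution of $\langle\lambda^j,y\rangle=\langle\lambda^{j+1},y\rangle=1$. These equations show that the two expressions in each of the following definitions agree:

$$\begin{aligned}
\gamma_j&:=\lambda^j_1(y^j_1-y^{j-1}_1)=\lambda^j_2(y^{j-1}_2-y^j_2),&&1\le j\le N,\\
\delta_j&:=y^j_1(\lambda^j_1-\lambda^{j+1}_1)=y^j_2(\lambda^{j+1}_2-\lambda^j_2),&&0\le j\le N.
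\end{aligned}$$

Let $\gamma=\sum_j\gamma_j$. The numbers $\gamma_j$ will be the coefficients with which we mix certificates. The numbers $\delta_j$ will give the lower bound.

**Lemma 3.1.** (i) $1=y^0_1\le\dots\le y^N_1\le R_1$ *and* $R_2\ge y^0_2\ge\dots\ge y^N_2=1$.

(ii) *All $\gamma_j\ge0$, and $\gamma\le\tau$.*

(iii) *All $\delta_j\ge0$, and for $0\le b<c\le N+1$,*

$$\lambda^b_1y^b_1+\sum_{b<j<c}\gamma_j+\lambda^c_2y^{c-1}_2=1+\sum_{b\le j<c}\delta_j.\tag{4}$$

*In particular, $\sum_{j=0}^N\delta_j=1+\gamma$.*

*Proof.* (i) Applying the domination property to minimizers of $\psi_1$ and $\psi_2$ shows that $\mathcal P$ contains $(1,R_2)$ and $(R_1,1)$. Hence

$$1+t\le\varphi(t)\le\min\{1+R_2t,\ R_1+t\}\qquad(t\ge0).$$

The concave function $\varphi(t)-t$ is bounded below on $[0,\infty)$, so it is nondecreasing. For $j<N$, the number $y^j_2$ is the slope of the chord of $\varphi$ over $[t_j,t_{j+1}]$. These slopes are nonincreasing and at least $1=y^N_2$, and the first is at most $R_2$. This proves the second chain. The first follows from

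$$y^0_1=\varphi(0)=1,\qquad y^j_1-y^{j-1}_1=t_j(y^{j-1}_2-y^j_2),\qquad y^N_1=\varphi(t_N)-t_N\le R_1.$$

(ii) Nonnegativity follows from (i). Fix $j$ and let $y(s)=(1-s)y^{j-1}+sy^j$ for $0\le s\le1$. Since $\lambda^j_1y_1(s)+\lambda^j_2y_2(s)=1$, the Cauchy–Schwarz inequality gives

$$1=(w_1+w_2)^2\le\frac{w_1^2}{\lambda^j_1y_1(s)}+\frac{w_2^2}{\lambda^j_2y_2(s)}.$$

Multiply by $\gamma_j=\lambda^j_1y_1'(s)=-\lambda^j_2y_2'(s)$ and integrate over $s$. This yields

$$\gamma_j\le w_1^2\ln\frac{y^j_1}{y^{j-1}_1}+w_2^2\ln\frac{y^{j-1}_2}{y^j_2}.$$

Summing over $j$ and using (i), we get $\gamma\le w_1^2L_1+w_2^2L_2=\tau$.

(iii) Since $\varphi$ is nondecreasing, the sequence $\lambda^j_1$ is nonincreasing. Thus $\delta_j\ge0$. Summation by parts gives

$$\sum_{b\le j<c}\delta_j=\lambda^b_1y^b_1+\sum_{b<j<c}\gamma_j-\lambda^c_1y^{c-1}_1,$$

and $\lambda^c_1y^{c-1}_1=1-\lambda^c_2y^{c-1}_2$. This proves (4). For the last assertion, take $b=0$ and $c=N+1$. ■

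Let $u^0$ be as in Lemma 2.1, let $u^j$ be a certificate for $\lambda^j$ for $1\le j\le N$, and put $u^{N+1}=u^0$. The ratios $\lambda^j_2/\lambda^j_1$ increase with $j$. So for $\mu=\lambda^h$ with $0\le h\le N+1$, Lemma 2.1 gives

$$\phi_{u^j}(\mu)\ge\frac{\mu_1}{\lambda^j_1}\ \text{ if } j\le\min\{h,N\},\qquad \phi_{u^j}(\mu)\ge\frac{\mu_2}{\lambda^j_2}\ \text{ if } j\ge\max\{h,1\}.\tag{5}$$

**Theorem 3.2.** *Let $R_1,R_2>1$.*

(a) *Every biobjective problem that satisfies* (A1) *and* (A2) *and has ranges at most $R_1,R_2$ has a $(1+\tau)$-representative scenario.*

(b) *For each $N\ge1$ there is a problem $(\mathrm M_\Lambda)$ with $|\Lambda|=N$ and ranges $R_1,R_2$ for which*

$$\rho_1\ge1+N\,\frac{(r_1-1)(r_2-1)}{r_1r_2-1},\qquad r_i=R_i^{1/N}.$$

*Consequently, $\pi_1(R_1,R_2)=1+\tau$. In particular, $\pi^2_1(R)=1+\frac12\ln R$.*

*Proof.* (a) For a polygon as above, put

$$\bar u=\frac1{1+\gamma}\Bigl(u^0+\sum_{j=1}^N\gamma_ju^j\Bigr)\in\mathcal U.$$

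Let $\mu=\lambda^h$ with $0\le h\le N+1$, and let $h'=\min\{h,N\}$. We have $\phi_{u^0}(\mu)\ge\mu_1+\mu_2$. Together with (5) and the concavity of $u\mapsto\phi_u(\mu)$, this gives

$$\begin{aligned}
(1+\gamma)\phi_{\bar u}(\mu)&\ge\mu_1\Bigl(1+\sum_{1\le j\le h'}(y^j_1-y^{j-1}_1)\Bigr)+\mu_2\Bigl(1+\sum_{h'<j\le N}(y^{j-1}_2-y^j_2)\Bigr)\\
&=\langle\lambda^h,y^{h'}\rangle=1=\phi(\mu).
\end{aligned}$$

By Lemma 3.1(ii), $(1+\tau)\phi_{\bar u}\ge\phi$ at $\lambda^0,\dots,\lambda^{N+1}$. For a suitable choice of the $t_j$, any given finite subset of $\mathbb R^2_+$ consists of nonnegative multiples of these vectors. Lemma 2.2(ii) with $k=1$ now proves (a).

(b) The points $y^j=(r_1^{\,j},r_2^{\,N-j})$, $0\le j\le N$, lie on the strictly convex decreasing curve $y_1^{w_1}y_2^{w_2}=e^\tau$. For $1\le j\le N$, define $\lambda^j$ by $\langle\lambda^j,y^{j-1}\rangle=\langle\lambda^j,y^j\rangle=1$, and let $\Lambda=\{\lambda^1,\dots,\lambda^N\}$. These vectors have positive entries, the ratios $t_j=\lambda^j_2/\lambda^j_1$ increase strictly, and

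$$\mathcal P_\Lambda=\mathrm{co}\{y^0,\dots,y^N\}+\mathbb R^2_+.$$

Thus $(\mathrm M_\Lambda)$ has ranges $R_1,R_2$, and the $\lambda^j$ and $y^j$ are those of Lemma 3.1 for this problem. From

$$1=\langle\lambda^j,y^j\rangle=\gamma_j\Bigl(\frac{r_1}{r_1-1}+\frac1{r_2-1}\Bigr)$$

we obtain $\gamma=N(r_1-1)(r_2-1)/(r_1r_2-1)$.

For $0\le h\le N$, put $\mu^h=(w_1/y^h_1,\ w_2/y^h_2)$. The weighted inequality between the arithmetic and geometric means gives $\langle\mu^h,y^j\rangle\ge1$ for all $j$, with equality for $j=h$. Hence $\phi(\mu^h)=1$.

Let $p$ be any scenario. In (3), bound the $j$th minimum by its first entry if $j\le h$ and by its second entry otherwise:

$$\Phi_p(\mu^h)\le\frac{w_1}{y^h_1}\Bigl(p_{10}+\sum_{1\le j\le h}\frac{p_{1j}}{\lambda^j_1}\Bigr)+\frac{w_2}{y^h_2}\Bigl(p_{20}+\sum_{h<j\le N}\frac{p_{2j}}{\lambda^j_2}\Bigr).$$

By the definition of $\delta_h$, the following sums telescope:

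$$\sum_{h=j}^N\frac{\delta_h}{y^h_1}=\lambda^j_1\quad(0\le j\le N),\qquad\sum_{h=0}^{j-1}\frac{\delta_h}{y^h_2}=\lambda^j_2\quad(1\le j\le N+1).$$

Since $\lambda^0_1=\lambda^{N+1}_2=1$, it follows that

$$\sum_{h=0}^N\delta_h\Phi_p(\mu^h)\le w_1\sum_{j=0}^Np_{1j}+w_2\sum_{j=0}^Np_{2j}=1.$$

If $p$ is $\alpha$-representative, then $\Phi_p(\mu^h)\ge1/\alpha$ for every $h$. Hence $\alpha\ge\sum_h\delta_h=1+\gamma$, which proves (b).

As $N\to\infty$, we have $N(r_i-1)\to L_i$ and $N(r_1r_2-1)\to L_1+L_2$. So the bound in (b) tends to $1+\tau$. ■

The proof of (a) uses the decomposition of a concave function of one variable into functions $\min\{t,s\}$, a device familiar from simultaneous network design [4]. When $R_1=R_2=e^L$, the bound in (b) is $1+N\tanh(L/2N)$. This number and its limit $1+L/2$ are known in metric geometry as the magnitudes of $N+1$ equally spaced points spanning $[0,L]$ and of that interval [10].

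**Theorem 3.3.** *For $R_1,R_2>1$ and every $k\ge1$,*

$$\frac{1+\tau}{k}\le\pi_k(R_1,R_2)\le1+\frac{1+\tau}{k}.$$

*Proof.* The lower bound follows from Theorem 3.2 and Lemma 2.2(iii).

For the upper bound, let $\alpha=1+(1+\tau)/k$ and fix a polygon as above. By Lemma 2.2(ii), it suffices to find at most $k$ scenarios such that each $\lambda^h$ satisfies $\alpha\phi_u(\lambda^h)\ge1$ for one of them.

The numbers $T_h=\sum_{j<h}\delta_j$, $0\le h\le N+1$, are nondecreasing and lie in $[0,1+\tau]$. Partitioning this interval into $k$ equal parts splits the indices into at most $k$ blocks $\{b,\dots,c\}$, each with $T_c-T_b\le(1+\tau)/k$. We give one scenario for each block.

If $b=c$, take $u^b$. If $b<c$, put

$$\theta_b=\lambda^b_1y^b_1,\qquad\theta_j=\gamma_j\ \ (b<j<c),\qquad\theta_c=\lambda^c_2y^{c-1}_2.$$

By (4), the sum of these numbers is $\theta=1+T_c-T_b\le\alpha$. Take $\bar u=\theta^{-1}\sum_{j=b}^c\theta_ju^j$. Let $b\le h\le c$ and $h'=\min\{h,c-1\}$. Applying the first inequality of (5) for $j\le h'$ and the second for $j>h'$, we obtain

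$$\theta\,\phi_{\bar u}(\lambda^h)\ge\lambda^h_1\Bigl(y^b_1+\sum_{b<j\le h'}(y^j_1-y^{j-1}_1)\Bigr)+\lambda^h_2\Bigl(y^{c-1}_2+\sum_{h'<j<c}(y^{j-1}_2-y^j_2)\Bigr)=\langle\lambda^h,y^{h'}\rangle=1.$$

This proves the upper bound. ■

**Example 3.4.** Let $\mathcal U_1,\mathcal U_2\subset\Delta_n$ be nonempty convex compact sets of distributions. A test $x\in[0,1]^n$ between them has error probabilities $\langle u_1,x\rangle$ and $\langle u_2,\mathbf 1-x\rangle$. For a prior $\lambda\in\Delta_2$, let $B(\lambda)$ be the minimax weighted error, and let $B_u(\lambda)$ be the Bayes error for the pair $u$. Adding $\varepsilon>0$ to both errors gives a problem that satisfies (A1) and (A2) and has ranges at most $1+1/\varepsilon$. By Theorem 3.2, there is one pair $\bar u$ with

$$B(\lambda)+\varepsilon\le\Bigl(1+\tfrac12\ln(1+1/\varepsilon)\Bigr)\bigl(B_{\bar u}(\lambda)+\varepsilon\bigr)\quad\text{for all }\lambda\in\Delta_2.$$

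This is an approximate form, on finite sample spaces, of the least favorable pair of [7]. It needs no capacity structure, and its factor does not depend on $n$.

## 4. Bounds for any number of objectives

In this section $R>1$, $L=\ln R$ and $d=l-1$. For the upper bound we combine certificates with the logarithmic grid that Papadimitriou and Yannakakis [11] used to select solutions, and then average. The lower bound shows that no other choice of scenario improves the order.

**Lemma 4.1.** *If all ranges are at most $R$, then for each $t>0$ there is an $e^t$-representative set of at most $1+(1+L/t)^d$ scenarios.*

*Proof.* Let $J=\lfloor L/t\rfloor$ and $\Gamma=\{e^{jt}:1\le j\le J\}\cup\{+\infty\}$. For $c\in\Gamma^d$, put

$$r(c)=\inf\{\psi_l(x):x\in F,\ \psi_i(x)\le c_i\text{ for }i\le d\}\in[1,+\infty],$$

$$O_c=\{y\in\mathbb R^l:\ y_i<c_i\text{ for }i\le d,\ \ y_l<r(c)\}.$$

The nonempty open convex set $O_c$ does not meet $\mathcal P$. By separation, there is a nonzero $\lambda\in\mathbb R^l_+$ with $\langle\lambda,y\rangle<\phi(\lambda)$ for all $y\in O_c$. A certificate $u^c$ for this $\lambda$ satisfies $f(x,u^c)\notin O_c$ for all $x\in F$. Let $S=\{u^0\}\cup\{u^c:c\in\Gamma^d\}$.

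Fix $x\in F$ and let $z=\psi^S(x)$. Since $u^0\in S$, we have $z\ge\mathbf 1$. For $i\le d$, let $c_i$ be the least element of $\Gamma$ that exceeds $z_i$. If $c_i$ is finite, then $c_i\le e^tz_i$. Otherwise $z_i\ge e^{Jt}$, and so $R\le e^tz_i$.

We have $f_i(x,u^c_i)\le z_i<c_i$ for $i\le d$, and $f(x,u^c)\notin O_c$. Hence $r(c)\le f_l(x,u^c_l)\le z_l$. In particular, $r(c)$ is finite and attained. By the domination property, some robust efficient $x'$ satisfies $\psi_l(x')\le z_l$ and

$$\psi_i(x')\le\min\{c_i,R\}\le e^tz_i\qquad(i\le d).$$

Thus $e^tz\in\mathcal P$. ■

A scenario of $(\mathrm M_\Lambda)$ may use a different probability vector for each objective. The next estimate covers all such choices.

**Lemma 4.2.** *Let $Z=\{s\in\mathbb Z^l:\sum_is_i=0\}$. For every $z\in\mathbb R^l_+$,*

$$\sum_{s\in Z}\min_i\bigl(z_i2^{ls_i}\bigr)\le2^d(z_1\cdots z_l)^{1/l}\le\frac{2^d}{l}\sum_{i=1}^lz_i.$$

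*Proof.* The second inequality is the inequality between the arithmetic and geometric means. For the first, we may assume that all $z_i>0$ and, by homogeneity, that $z_1\cdots z_l=1$. Each term of the sum is then the least of $l$ positive numbers with product $1$, so it is at most $1$.

For $0<\eta\le1$, let $M(\eta)$ be the number of terms that are at least $\eta$. Put $v=-\log_2\eta$ and $\beta_i=\frac1l\log_2(\eta/z_i)$, so that $\sum_i\beta_i=-v$. The term with index $s$ is at least $\eta$ exactly when all the integers $s_i-\lceil\beta_i\rceil$ are nonnegative. Their sum does not depend on $s$ and is at most $v$. Hence $M(\eta)\le\binom{\lfloor v\rfloor+d}{d}$, and the sum to be estimated equals

$$\int_0^1M(\eta)\,\mathrm d\eta\le\sum_{j=0}^\infty\binom{j+d}{d}2^{-j-1}=2^d.$$

■

**Lemma 4.3.** *There is a problem $(\mathrm M_\Lambda)$ with $l$ objectives and ranges at most $R$ for which $\rho_1\ge\bigl(L/(12d)\bigr)^d$.*

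*Proof.* Let $J=\lfloor(\log_2R)/(2l)\rfloor$. On $\{0,\dots,J\}^l$, the coordinate sum takes $lJ+1\le l(J+1)$ values. Its largest level set $\{s^1,\dots,s^N\}$ therefore satisfies

$$(J+1)^d/l\le N\le(J+1)^d.$$

Define $\Lambda$ by $\lambda^j_i=(J+1)^{-d}\,2^{-ls^j_i}$. Since $J+1\le2^J$, we have $1/\lambda^j_i\le2^{2lJ}\le R$. Hence $\psi_i\le R$ on $F$, and the ranges of $(\mathrm M_\Lambda)$ are at most $R$. Also, $\sum_h\lambda^h_i\le1$ for each $i$.

Let $p$ be any scenario. For fixed $j$, the vectors $s^j-s^h$, $1\le h\le N$, are distinct elements of $Z$. By (3), Lemma 4.2 and the inequality $l\le2^d$,

$$\begin{aligned}
\sum_{h=1}^N\Phi_p(\lambda^h)&\le\sum_{i=1}^lp_{i0}+\sum_{j=1}^N\sum_{h=1}^N\min_i\Bigl(p_{ij}\,2^{l(s^j_i-s^h_i)}\Bigr)\\
&\le\frac{2^d}{l}\sum_{i=1}^l\sum_{j=0}^Np_{ij}=2^d.
\end{aligned}$$

On the other hand, $\phi(\lambda^h)\ge1$ for every $h$. By Lemma 2.2(i), $\rho_1\ge N/2^d$. Using $l\le2^d$, $l\le2d$ and $16\ln2<12$, we obtain

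$$\rho_1\ge\Bigl(\frac{J+1}{4}\Bigr)^d\ge\Bigl(\frac{L}{8l\ln2}\Bigr)^d\ge\Bigl(\frac{L}{12d}\Bigr)^d.$$

■

**Theorem 4.4.** *For all $l\ge2$ and $R>1$,*

$$\Bigl(1+\frac{\ln R}{70(l-1)}\Bigr)^{l-1}\le\pi^l_1(R)\le\Bigl(1+\frac{7\ln R}{l-1}\Bigr)^{l-1}.\tag{6}$$

*Moreover, for every $k\ge1$,*

$$\max\Bigl\{1,\ \frac1k\Bigl(\frac{L}{12d}\Bigr)^d\Bigr\}\le\pi^l_k(R)\le e^d\Bigl(1+\frac2k\Bigl(1+\frac Ld\Bigr)^d\Bigr).\tag{7}$$

*Thus $\pi^l_k(R)$ has order $1+(\ln R)^{l-1}/k$, with constants that depend only on $l$.*

*Proof.* Put $\xi=L/d$. Lemma 4.1 with $t=d$ gives an $e^d$-representative set $S$ with $|S|\le2(1+\xi)^d$. Divide $S$ into at most $k$ groups of at most $\lceil|S|/k\rceil$ elements, and replace each group by its mean. By Lemma 2.2(iii), the new set is $e^d\lceil|S|/k\rceil$-representative. This proves the upper bound in (7). The lower bound in (7) follows from Lemmas 4.3 and 2.2(iii).

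For $k=1$, the same construction gives $\rho_1\le e^d|S|\le\bigl(2e(1+\xi)\bigr)^d$. The scenario $u^0$ is $R$-representative, because $R\mathbf 1\in\mathcal P$, so also $\rho_1\le(e^\xi)^d$. Now $e^\xi\le1+7\xi$ for $0\le\xi\le3$, and $2e(1+\xi)\le1+7\xi$ for $\xi\ge3$. This proves the upper bound in (6).

For the lower bound in (6), note that appending an objective identically equal to $1$ changes neither $\rho_1$ nor the existing ranges. Hence $\pi^l_1(R)$ is nondecreasing in $l$. There are three cases.

If $L\ge24d$, Lemma 4.3 gives $\pi^l_1(R)\ge(L/(12d))^d\ge(1+L/(24d))^d$.

If $24\le L<24d$, let $d'=\lfloor L/24\rfloor$. Then $1\le d'\le d$ and $d'\ge L/48$. Lemma 4.3 with $d'+1$ objectives gives $\pi^l_1(R)\ge2^{d'}\ge e^{L/70}$.

If $L<24$, Theorem 3.2 gives $\pi^l_1(R)\ge1+L/2\ge e^{L/70}$.

Since $e^{L/70}\ge(1+L/(70d))^d$, the lower bound in (6) holds in each case. ■
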